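# When Does Joint Denoising and Rewiring Help? A Sharp Threshold via Exact Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint denoising and rewiring (JDR) repeatedly interpolates between the leading eigenvectors of a graph and of its node features. Its existing guarantee covers one small step on a Gaussian surrogate of the graph, when both views are informative alone. We determine the high-dimensional limit of rank-one JDR for any fixed number of iterations, all interpolation rates and all signal strengths. The analysis covers the surrogate and the binary contextual stochastic block model with superlogarithmic degree. It yields a sharp threshold: JDR can improve the label overlap of both views if and only if one view is above its spectral threshold and the other carries a nonzero signal, however weak. We also give a closed form for one iteration and prove geometric convergence at high signal-to-noise ratio.

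## 1 Introduction

Node classification draws on a graph and on a matrix of node features, and either may be too noisy to be useful alone. Linkerhägner et al. (2025) proposed letting each repair the other before training. Their algorithm, JDR, moves the leading eigenvectors of the two matrices toward each other, rebuilds the matrices, and repeats this $K$ times.

To our knowledge, their Proposition 1 is the only guarantee for JDR. It states that both leading vectors become better aligned with the labels, under four restrictions: **(1)** the graph is replaced by a Gaussian matrix, **(2)** both views are above their spectral thresholds, **(3)** $K=1$, and **(4)** the rates are below an unspecified constant. Their experiments use binary graphs, up to 80 iterations and rates up to 1, and they leave the binary case open. We therefore ask: *for which signal strengths can JDR improve both views, and by how much?*

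We remove all four restrictions.

1. We find the exact parameter region in which JDR can improve both views, for Gaussian and binary graphs, homophilic or heterophilic (Theorem 1). It is strictly larger than the known region. In the new part, two iterations are necessary and sufficient.
2. We identify the limit of the whole trajectory as a deterministic iteration on a forest (Theorem 2). This includes iterations at which the leading eigenvalue falls into the spectral bulk.
3. We compute the overlap after one iteration at any rate (Proposition 3). At high signal-to-noise ratio (SNR), we also analyze JDR run to convergence (Proposition 4).

## 2 Exact Analysis of Joint Denoising and Rewiring

### 2.1 Preliminaries

**Contextual Stochastic Block Model.** Let $y\in\{\pm1\}^N$ be balanced, let $\tilde y=y/\sqrt N$, and let $N/F\to\gamma\in(0,\infty)$. Fix $\lambda\in\mathbb R$ and $\mu\ge0$. The features are
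$$X=\sqrt\mu\,\tilde y\xi^T+Z/\sqrt F\in\mathbb R^{N\times F},$$
where $\xi\sim\mathcal N(0,I_F/F)$ and $Z$ is an independent standard Gaussian matrix. The graph $A$ is independent of $X$ and is of one of two kinds.

- *Gaussian:* $A=\lambda\tilde y\tilde y^T+W$, where $W$ is a GOE matrix with off-diagonal variance $1/N$.
- *Binary:* $A$ is the adjacency matrix of a simple graph with independent edges of probabilities $(d+\lambda\sqrt d\,y_iy_j)/N$, where $d/\log N\to\infty$ and $d/N\to0$.

**The Algorithm.** Let $\varsigma=1$ if $\lambda\ge0$ and $\varsigma=-1$ otherwise. Put $M_0=\varsigma A$ in the Gaussian case, $M_0=\varsigma A/\sqrt d$ in the binary case, and $B_0=XX^T$. Let $(\alpha_k,v_k)$ and $(\beta_k,u_k)$ be the top eigenpairs of $M_k$ and $B_k$, with unit eigenvectors. For a binary graph with $\lambda\ge0$ we take the second eigenpair of $M_k$, because the first reflects only the degree.

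Given rates $\eta_A,\eta_X\in(0,1]$ and $s_k=\operatorname{sign}\langle v_k,u_k\rangle$, with $\operatorname{sign}0=1$, an iteration is
$$
\begin{aligned}
\tilde v_k&=(1-\eta_A)v_k+\eta_As_ku_k,&\quad M_{k+1}&=M_k+\alpha_k(\tilde v_k\tilde v_k^T-v_kv_k^T),\\
\tilde u_k&=(1-\eta_X)u_k+\eta_Xs_kv_k,&\quad B_{k+1}&=B_k+\beta_k(\tilde u_k\tilde u_k^T-u_ku_k^T).
\end{aligned}\tag{1}
$$
This is JDR with $L=1$: replacing the leading left singular vector of the features by $\tilde u_k$ changes their Gram matrix as in (1). We choose $u_k$ uniformly among the top unit eigenvectors, and $v_k$ by any measurable rule.

**Single-View Spectra.** For each view, we parameterize the half-line above the spectral bulk by $z=z(t)$, $t\in(0,1]$.

| | Graph (subscript $A$) | Features (subscript $X$) |
|---|---|---|
| Signal strength $\ell$ | $\lvert\lambda\rvert$ | $\mu/\sqrt\gamma$ |
| $z(t)$ | $t+1/t$ | $(1+\sqrt\gamma\,t)(1+\sqrt\gamma/t)$ |
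| Bulk law $\rho$ | semicircle | Marchenko–Pastur |
| $g(z)=\int\frac{d\rho(x)}{z-x}$ | $t$ | $\frac{t}{\sqrt\gamma(1+\sqrt\gamma t)}$ |
| $a^2$ when $\ell>1$ | $1-\lambda^{-2}$ | $\frac{\mu^2-\gamma}{\mu(\mu+\gamma)}$ |

The bulk edge is $e=z(1)$. Put $\theta=z(1/\ell)$ if $\ell>1$. If $\ell\le1$, put $\theta=e$ and $a=0$. Before JDR, the leading eigenvalue tends to $\theta$, and the *overlap* of its eigenvector (the squared inner product with $\tilde y$) tends to $a^2$.

The spectral measure of $\tilde y$ tends to a law $\nu$ (Lemma 5). The Stieltjes transforms of $\nu$ and of its part on $(-\infty,e]$ are
$$
G(z)=\frac{g(z)}{1-\ell t},\qquad h(z)=G(z)-\frac{a^2}{z-\theta}=\frac{(1-a^2)\,g(z)}{1-\min(\ell,1/\ell)\,t}.\tag{2}
$$

### 2.2 The Threshold for Improvement

We say that $(K,\eta_A,\eta_X)$ *improves both views* if, almost surely,
$$\liminf_{N\to\infty}\langle v_K,\tilde y\rangle^2>a_A^2\quad\text{and}\quad\liminf_{N\to\infty}\langle u_K,\tilde y\rangle^2>a_X^2 .$$

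**Theorem 1.** *For either kind of graph, some $(K,\eta_A,\eta_X)$ improves both views if and only if*
$$\max(\lambda^2,\mu^2/\gamma)>1\quad\text{and}\quad\lambda\mu\ne0 .$$
*More precisely:*

*(a) Suppose $\ell_A,\ell_X>1$. There is $T>0$ such that, whenever $K\max(\eta_A,\eta_X)\le T$, both overlaps have almost sure limits that increase strictly with $k=0,\dots,K$.*

*(b) Suppose one view has $\ell>1$ and the other has $0<\ell\le1$. No rates improve both views with $K=1$. With $K=2$, both improve if the weak view has rate $1$ and the strong view has any sufficiently small rate. They also improve on a nonempty open set of rates in $(0,1)^2$.*

*(c) In all other cases, for every $K$ and all rates, both overlaps have limit superior at most $\max(a_A^2,a_X^2)$ almost surely.*

Proposition 1 of Linkerhägner et al. is the case $K=1$, $\lambda>1$ of (a) for a Gaussian graph. Part (b) rests on a different mechanism, since the weak view initially has no informative leading eigenvector to offer. The first iteration inserts the strong view's eigenvector into the weak matrix, whose hidden signal tilts it toward the labels. The second iteration returns the tilted vector. The proof is in Appendix A.5.

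### 2.3 The Limiting Dynamics

A *chain of law $\sigma$* is a path carrying the Jacobi matrix of the probability measure $\sigma$. Its first vertex, the *base*, has spectral measure $\sigma$. If $\sigma$ is a point mass, the chain is a single vertex. We identify vertices with unit vectors.

**Definition 1.** The tree $\mathcal T(\sigma_A,\sigma_X)$ starts from a root, which is the base of an $A$-chain of law $\sigma_A$ and of an $X$-chain of law $\sigma_X$. Recursively, each new vertex of an $A$-chain becomes the base of an $X$-chain of law $\rho_X$, and each new vertex of an $X$-chain becomes the base of an $A$-chain of law $\rho_A$. On square-summable functions of the vertices, $\mathsf M$ and $\mathsf B$ are the direct sums of the Jacobi matrices of the $A$-chains and of the $X$-chains, respectively.

A *limiting run* starts from these operators on the *main tree* $\mathcal T(\nu_A,\nu_X)$, whose root we call $\mathsf y$. Iteration $k$ has three steps.

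**Step 1:** If $\mathsf M_k$ has an eigenvalue above $e_A$, call the eigenpair $(\hat\alpha_k,\mathsf v_k)$. Otherwise *plant* a new tree $\mathcal T(\delta_{e_A},\rho_X)$, extend both operators by direct sum, let $\mathsf v_k$ be its root, and put $\hat\alpha_k=e_A$.

**Step 2:** Obtain $(\hat\beta_k,\mathsf u_k)$ from $\mathsf B_k$ in the same way, planting $\mathcal T(\rho_A,\delta_{e_X})$ if needed.

**Step 3:** Apply (1).

*Remark:* A newly planted root is orthogonal to the other view's vector. The sign $s_k$ is then immaterial, because negating the new tree commutes with both operators. A *tie* occurs if neither vector is newly planted and $\langle\mathsf v_k,\mathsf u_k\rangle=0$. At a tie, each sign defines a limiting run.

**Theorem 2.** *Fix $\lambda,\mu,\gamma,K$ and the rates. For either kind of graph, almost surely, every subsequential limit of*
$$\big(\alpha_k,\ \beta_k,\ \langle v_k,\tilde y\rangle^2,\ \langle u_k,\tilde y\rangle^2,\ \langle v_k,u_k\rangle^2\big)_{k\le K}$$
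*is the corresponding array of a limiting run, with $\mathsf y$ in place of $\tilde y$. If there is no tie at any $k<K$, the array converges almost surely, to the same limit for both kinds of graph.*

The proof (Appendices A.1–A.3) needs no Gaussian equivalence conjecture. It uses the rotational invariance of the features alone.

## 3 Closed Forms and Examples

**One Iteration.** For $K=1$ there are no ties, and the limit is given by a scalar equation.

**Proposition 3.** *Consider either view, with quantities $g,h,e,\theta,a$ and rate $\eta$. Let $b^2$ be the initial overlap of the other view, with $a,b\ge0$. Put*
$$\kappa=1-\eta+\eta ab,\qquad H=b^2h+(1-b^2)g,\qquad \Phi(z)=\theta\Big(\frac{\kappa^2}{z}+\eta^2H(z)\Big).$$
*If $\Phi(e+)\le1$, the overlap after one iteration tends to $0$ almost surely. Otherwise it tends almost surely to*
$$\frac{\big(\kappa a/z+\eta b\,h(z)\big)^2}{\kappa^2/z^2-\eta^2H'(z)},\tag{3}$$
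*where $z>e$ is the unique solution of $\Phi(z)=1$.*

Three evaluations for the graph show the range of behavior.

- *Gain.* For $(\lambda,\mu,\gamma)=(2,4,1)$, both initial overlaps are $0.75$. With $\eta_A=1/4$, the graph overlap rises to about $0.85$.
- *Transfer.* For $\lambda=0$ and $\eta_A=1$, the graph acquires overlap exactly $\frac34a_X^2$.
- *Collapse.* For $(\lambda,\mu,\gamma)=(5/4,4/3,1)$ and $\eta_A=1/5$, we have $\Phi(2+)=2.05\,(0.86^2/2+0.04\cdot1.55)<1$. The graph overlap falls from $0.36$ to $0$. Thus Theorem 1(a) needs a restriction on the rates.

**Running to Convergence.** Let $\varepsilon_A=1-a_A^2$ and $\varepsilon_X=1-a_X^2$ be the initial errors. Put
$$\bar\eta=\eta_A+\eta_X,\qquad\tau=\eta_A/\bar\eta,\qquad\varepsilon_\tau=(1-\tau)^2\varepsilon_A+\tau^2\varepsilon_X .$$

**Proposition 4.** *Suppose $\bar\eta\le1$ and $\delta:=\max\{e_A/\theta_A,\ e_X/\theta_X,\ \sqrt{2-2a_Aa_X}\}<1/14$. For a Gaussian graph, the following holds almost surely for all large $N$. With suitable orientations, $\|u_k-v_k\|\le(1-\bar\eta/2)^k$ for all $k$, and both sequences converge to a unit vector $w$ with*
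$$\Big|\sqrt{1-\langle w,\tilde y\rangle^2}-\sqrt{\varepsilon_\tau}\Big|\le40\,\delta\sqrt{\varepsilon_\tau}+o(1).$$
*The same holds for the limiting run, and hence for binary graphs when $N\to\infty$ before $K\to\infty$.*

For $\eta_A/\eta_X=\varepsilon_A/\varepsilon_X$ we get $1/\varepsilon_\tau=1/\varepsilon_A+1/\varepsilon_X$. So JDR reaches perfect graph–feature alignment and adds the precisions of the two views, up to a factor $1+O(\delta)$.

## 4 Relation to Prior Work

**Rewiring and Denoising.** The algorithm is due to Linkerhägner et al. (2025), as is the first-order perturbation argument that we reuse in (8). Co-regularized spectral clustering (Kumar et al., 2011) also exchanges eigenvectors between views, with a different update.

**Optimal Multi-View Inference.** Weak recovery in the contextual block model is possible when $\lambda^2+\mu^2/\gamma>1$ (Deshpande et al., 2018; Lu & Sen, 2023). Gong et al. (2026) treat several graphs. Du et al. (2026) and Yang et al. (2026) construct spectral methods with sharp thresholds in related multi-view models. Mondelli et al. (2020) and Baharav et al. (2025) analyze one-shot combinations of spectral estimators. These works concern other estimators and do not cover the adaptive updates (1). Our threshold describes JDR and does not lower theirs.

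**Random Matrix Tools.** The single-view transition is classical (Baik et al., 2005; Baik & Silverstein, 2006), and Han et al. (2023) study it for block models. We use rank-one secular equations as in Benaych-Georges & Nadakuditi (2011) and spectral measures as in Noiry (2021). Each tree in Definition 1 realizes a conditionally free product (Bożejko et al., 1996). Cébron et al. (2022) proved asymptotic conditional freeness for randomly rotated matrices and a deterministic vector. Our planted roots depend on both matrices, so we use adaptive conditioning, a technique from message passing (Bolthausen, 2014; Rangan et al., 2019).

## 5 Conclusion and Limitations

JDR needs one view above its spectral threshold, and it can then profit from any nonzero signal in the other. When $\max(\lambda^2,\mu^2/\gamma)\le1<\lambda^2+\mu^2/\gamma$, the labels are recoverable but JDR's leading vectors remain uninformative for every fixed $K$. Whether $K$ growing with $N$ changes this is open.

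Like the earlier guarantee, our results concern two classes, $L=1$ and the matrices before sparsification. They do not cover bounded degree or the accuracy of a downstream network. We do not exclude ties for all parameters in Theorem 2, although no other result here requires this. The error bound in Proposition 4 is useful only at high SNR.

## A Appendix

**Notation.** Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$, and $o(1)$ for vectors and matrices refers to the norm. Let $p=\mathbf 1/\sqrt N$ in the binary case and $p=0$ in the Gaussian case. Put $P=I-pp^T$, $\bar M_k=PM_kP$, $\bar M=\bar M_0$ and $B=B_0$. A circle denotes removal of the selected eigenpair, as in $\bar M_k^\circ=\bar M_k-\alpha_kv_kv_k^T$.

The following facts hold for both views and are read off from the table and (2).

- **(F1)** $zg(z)>1$ for $z\ge e$, since $zg$ equals $1+t^2$ or $1+t/\sqrt\gamma$.
- **(F2)** $-g'(z)\to\infty$ as $z\downarrow e$, since $z'(1)=0$. Hence $(e-x)^{-1}\notin L^2(\rho)$.
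- **(F3)** $\rho$ and $\nu$ have nonnegative means and no atom at $e$. The only mass of $\nu$ above $e$ is $a^2<1$, located at $\theta$.

### A.1 The Two Spectra

**Lemma 5.** *Almost surely, for each of $\bar M$ and $B$, the empirical spectral distribution tends to $\rho$ and the spectral measure of $\tilde y$ tends to $\nu$. The top eigenvalue tends to $\theta$, and all others have modulus at most $e+o(1)$.*

*Proof. Features.* The columns of $X$ are independent $\mathcal N(0,\Sigma/F)$ vectors, with $\Sigma=I+\mu\tilde y\tilde y^T$. The eigenvalue claims are the Marchenko–Pastur theorem and the theorem of Baik & Silverstein (2006) for the single spike $1+\mu$.

Write $B=\Sigma^{1/2}B'\Sigma^{1/2}$ with $B'$ white Wishart. Rotational invariance gives $\langle\tilde y,(z-B')^{-1}\tilde y\rangle\to g(z)$. For large $z$, the Schur complement at $\tilde y$ then gives
$$\langle\tilde y,(z-B)^{-1}\tilde y\rangle^{-1}\to z-(1+\mu)\big(z-1/g(z)\big)=(1-\ell t)/g(z).$$

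*Binary graph.* Put $W=\varsigma(A-\mathbb EA)/\sqrt d$, so that
$$M_0=\varsigma\sqrt d\,pp^T+\ell\tilde y\tilde y^T+W+o(1).\tag{4}$$
For comparable edge probabilities and $d\gg\log N$, Benaych-Georges et al. (2020, Theorem 3.2 and (2.4)) give $\mathbb E\|W\|\le2+o(1)$ and $\mathbb P(|\|W\|-\mathbb E\|W\||\ge s)\le2\exp(-cds^2)$. Thus $\limsup\|W\|\le2$ almost surely.

We claim that, for $x,x'\in\{\tilde y,p\}$ and fixed $m$, almost surely
$$\langle x,W^mx'\rangle\to\langle x,x'\rangle\int s^m\,d\rho_A(s),\qquad N^{-1}\operatorname{tr}W^m\to\int s^m\,d\rho_A(s).\tag{5}$$
Expand in walks of length $m$. We have $|x_ix'_j|=1/N$, $|W_{ij}|\le d^{-1/2}$ and $\mathbb EW_{ij}^2=(1+o(1))/N$ for $i\neq j$. Only walks that traverse each of their edges at least twice contribute to the mean. A shape with $n$ vertices and $r$ edges contributes $O(N^{n-r-1}d^{r-m/2})$. The surviving shapes are therefore trees with every edge traversed twice. These walks are closed, each shape contributes $\langle x,x'\rangle+o(1)$, and the shapes are counted by the Catalan numbers.

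In the fourth central moment, each of the four walks must share an edge with another, and each edge must be traversed at least twice in total. The union has at most two components, so $n\le r+2$ and the moment is $O(N^{-2})$. Borel–Cantelli proves the first limit in (5), and the same count proves the second.

Expanding $P=I-pp^T$ and using $\langle\tilde y,W^mp\rangle\to0$ shows that the spectral measure of $\tilde y$ under $PWP$ tends to $\rho_A$.

*Both graphs.* For GOE noise, with $\varsigma$ absorbed into $W$, the same facts are classical. In both cases $\bar M=PWP+\ell\tilde y\tilde y^T+o(1)$. The Sherman–Morrison formula gives $G=g/(1-\ell g)$. Interlacing gives the bulk claims. Any eigenvalue above the bulk solves $\ell\langle\tilde y,(z-PWP)^{-1}\tilde y\rangle=1$ up to $o(1)$, and monotonicity in $z$ gives the limit $\theta$. ∎

**Removing the Degree Direction.** For every fixed $k$, almost surely,
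$$\alpha_k-\lambda_1(\bar M_k)\to0,\qquad\langle v_k,p\rangle\to0,\qquad\bar M_kv_k-\alpha_kv_k\to0.\tag{6}$$
Only the binary case needs proof. Write $M_k=\varsigma\sqrt d\,pp^T+C_k$ and assume inductively that $\|C_k\|=O(1)$, which holds for $k=0$ by (4). For $x\perp p$,
$$|2s\langle p,C_kx\rangle|\le\tfrac12\sqrt d\,s^2+2\|C_k\|^2\|x\|^2/\sqrt d .$$
So $M_k$ lies, in the semidefinite order, between two block-diagonal matrices. Their blocks on $p^\perp$ are $\bar M_k+o(1)$, and their entries on $p$ tend to $\varsigma\infty$. Weyl monotonicity gives the first claim, and hence $\|C_{k+1}\|=O(1)$. Projecting $M_kv_k=\alpha_kv_k$ onto $p$ gives $\langle v_k,p\rangle=O(d^{-1/2})$. Projecting onto $p^\perp$ gives the last claim.

### A.2 Fresh Directions and Trees

A *transcript* is a sequence $x_0=\tilde y,x_1,\dots,x_j$ of fixed length in which each new vector is one of two kinds of move.

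- A *graph move* is a measurable function of $A$ and the earlier vectors.
- A *feature move* is computed from $B$ and the earlier vectors, possibly with independent randomness, by a rule that commutes in law with orthogonal changes of basis.

Given the iterates with indices below $k$, the vector $v_k$ is a graph move and $u_k$ is a feature move. Applying a polynomial in $\bar M$ or in $B$ to an earlier vector is also a move. All our transcripts consist of such moves, so their vectors are almost surely bounded.

**Lemma 6.** *Let $q$ be the normalized component of $x_j$ orthogonal to $x_0,\dots,x_{j-1}$. Almost surely, along those $N$ for which $q$ is defined, the following holds for every polynomial $f$.*

*(i) If $x_j$ is a feature move, then $\langle q,f(\bar M)q\rangle\to\int f\,d\rho_A$. Also $\langle q,w\rangle\to0$ for any given bounded sequence $w$ of functions of $(A,x_0,\dots,x_{j-1})$.*

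*(ii) If $x_j$ is a graph move, then $\langle q,f(B)q\rangle\to\int f\,d\rho_X$, and $\langle q,f(B)x_i\rangle\to0$ for $i<j$.*

*Proof.* Let $\mathcal F_j=\sigma(A,x_0,\dots,x_j)$, and let $\mathcal O_j$ be the group of orthogonal matrices fixing $x_0,\dots,x_j$. We show by induction that, given $\mathcal F_j$, the law of $B$ is invariant under conjugation by $\mathcal O_j$.

This holds for $j=0$ by the form of $\Sigma$. A graph move leaves the σ-field unchanged and can only shrink the group. For a feature move, condition on $\mathcal F_{j-1}$ and take an independent Haar element $O\in\mathcal O_{j-1}$. Then $(B,x_j)$ has the law of $(OBO^T,Ox_j)$. Given $B$, $x_j$ and $x'=Ox_j$, the matrix $O$ is uniform on a coset of the stabilizer of $x'$. Hence the law of $OBO^T$ given $x'$ is invariant under that stabilizer, which completes the induction.

In case (i), it follows that $q$ is uniform on the unit sphere of $\{x_0,\dots,x_{j-1}\}^\perp$, given $\mathcal F_{j-1}$. In case (ii), replacing $B$ by $O^TBO$ shows that the stated quantities have the same law as if $q$ were uniform on that sphere and independent of $B$.

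For such a $q$ and a fixed symmetric $S$, each of the events $|\langle q,w\rangle|>\epsilon\|w\|$ and $|\langle q,Sq\rangle-N^{-1}\operatorname{tr}S|>\epsilon\|S\|$ has probability exponentially small in $N$. Borel–Cantelli and Lemma 5 finish the proof. ∎

We use countably many transcripts, so we now fix an event of probability one on which all these conclusions hold. The remaining arguments are deterministic and apply along any subsequence of $N$.

A forest is *realized* by vectors $x_o\in\mathbb R^N$, one for each vertex $o$, if they are asymptotically orthonormal and $\bar M,B$ act on each of them as $\mathsf M,\mathsf B$ do, up to $o(1)$.

**Lemma 7.** *Let the unit vector $r$ end a transcript. Suppose that the Gram matrix of the earlier vectors has a nonsingular limit, and that every word in $\bar M,B$ applied to $r$ is asymptotically orthogonal to them. If the spectral measures of $r$ under $\bar M$ and $B$ tend to $\sigma_A$ and $\sigma_X$, then $\mathcal T(\sigma_A,\sigma_X)$ is realized by polynomials in $\bar M,B$ applied to $r$, with $r$ at the root.*

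*Proof.* Suppose $o$ is at position $n\ge1$ on an $A$-chain with base $c$. Put $x_o=f_n(\bar M)x_c$, where $f_n$ is the $n$th orthonormal polynomial of the chain's law. Treat $X$-chains in the same way with $B$. The three-term recurrence gives the required action. For a one-vertex chain, the action follows from convergence of the spectral measure to a point mass.

Take a finite set of vertices that contains the bases of all chains it meets. Append their vectors to the transcript, placing each base before the rest of its chain. We prove asymptotic orthonormality in this order. Each vector already treated is within $o(1)$ of its direction $q$, so Lemma 6 applies to the vector itself.

Let the next vector be $x_o=f_n(\bar M)x_c$; the other case is symmetric. This vector and every earlier tree vector have the form $f(\bar M)x_{c'}$, where $c'$ is the base of an $A$-chain and precedes $o$.

If $c'=c$, we use that the spectral measure of $x_c$ under $\bar M$ tends to the law of the chain. This holds by hypothesis if $c$ is the root. Otherwise $x_c$ is a feature move, and it holds by Lemma 6(i). Orthonormality of the polynomials gives the required inner product.

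If $c'\ne c$, the later of $x_c,x_{c'}$ is a feature move. The inner product then tends to zero by Lemma 6(i). ∎

### A.3 Proof of Theorem 2

For a realized forest, write $x\rightsquigarrow\mathsf x$ if $\|x\|\to\|\mathsf x\|$ and $\langle x,x_o\rangle\to\langle\mathsf x,o\rangle$ for every vertex $o$. Approximation by finitely supported vectors shows that this convergence respects inner products, linear combinations and the action of $\bar M$ and $B$. It therefore respects finite-rank updates built from convergent vectors. By polynomial approximation, it also respects continuous functions of the updated matrices.

Start from any subsequence of $N$. We pass to further subsequences to fix the signs $s_k$, and orient the limiting eigenvectors to match the finite ones. Let $\mathcal S_k$ be the span of $\mathsf y,\mathsf v_0,\mathsf u_0,\dots,\mathsf v_k,\mathsf u_k$, with $\mathcal S_{-1}=\mathbb R\mathsf y$. We show that two statements hold at the start of iteration $k$.

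**(H1)** The current forest is realized, with $\tilde y$ at $\mathsf y$. For $j<k$, the eigenpairs converge to those of a limiting run with the same signs $s_j$, and $\langle u_j,p\rangle\to0$. The listed vectors spanning $\mathcal S_{k-1}$ are linearly independent.

**(H2)** We have $\limsup\lambda_2(\bar M_k)\le e_A$, and $e_A$ is not an eigenvalue of $\mathsf M_k$. Moreover, one of the following holds.

- *Outlier:* the spectrum of $\mathsf M_k$ above $e_A$ is one simple eigenvalue $\hat\alpha_k$, and $\alpha_k\to\hat\alpha_k$ and $v_k\rightsquigarrow\mathsf v_k\notin\mathcal S_{k-1}$.
- *Edge:* $\mathsf M_k$ has no spectrum above $e_A$, and $\alpha_k\to e_A$.

Statement (H2) includes its analogue for the features. By (H1) and (6), $\bar M_k$ and $B_k$ act on convergent vectors as $\mathsf M_k$ and $\mathsf B_k$ do.

**Start.** Lemmas 5 and 7, with $r=\tilde y$, realize the main tree. Suppose $\ell_A>1$, and let $f$ be continuous, equal to $1$ near $\theta_A$ and to $0$ near $(-\infty,e_A]$. By (6) and the spectral gap, $v_0=\pm f(\bar M)\tilde y/a_A+o(1)$. Its limit is not parallel to $\mathsf y$, because $a_A<1$. The features are treated identically, and the rest of (H2) follows from Lemma 5 and (F3).

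**Planting.** Suppose the graph is in the edge case, and let $x\rightsquigarrow\mathsf x$. For continuous $0\le f\le1$ with $f(e_A)=1$, (6) gives $f(\bar M_k)v_k=v_k+o(1)$. Therefore
$$\limsup|\langle v_k,x\rangle|\le\|f(\mathsf M_k)\mathsf x\|.$$
The right side tends to $0$ as the support of $f$ shrinks to $e_A$, since $e_A$ is not an eigenvalue. So $v_k$ is asymptotically orthogonal to every convergent vector. The same holds for every word in $\bar M,B$ applied to $v_k$, since the word can be moved to the other side of the inner product.

Up to $o(1)$, the matrix $\bar M_k-\bar M$ is built from earlier iterates. Hence $\bar Mv_k=e_Av_k+o(1)$. By (H1) and Lemma 6(ii), the spectral measure of $v_k$ under $B$ tends to $\rho_X$. Lemma 7 now realizes $\mathcal T(\delta_{e_A},\rho_X)$ with root $v_k$, orthogonally to the old forest.

This adds only chains of law $\rho_X$ to $\mathsf B_k$, so (H2) persists for the features. If they are in the edge case, repeat the argument on the enlarged forest with Lemma 6(i). In all cases, $v_k$ and $u_k$ now converge to vectors outside $\mathcal S_{k-1}$.

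We also have $\limsup\lambda_1(\bar M_k^\circ)\le e_A$. This follows from the gap in the outlier case, and from $\bar M_k^\circ\preceq\bar M_k$ in the edge case. By construction, $\mathsf M_k^\circ$ has no spectrum above $e_A$ and no eigenvalue at $e_A$. The same holds for the features.

**A Fresh Component.** Append $u_k$ to the transcript of earlier iterates. Its direction $q$ converges to the normalized component $\mathsf q$ of $\mathsf u_k$ orthogonal to $\mathcal S_{k-1}$. Apply Lemma 6(i) with $w=f(\bar M)x$, where $x$ is $v_k$ or an earlier transcript vector. It shows that the cyclic subspace $\mathcal C$ of $\mathsf q$ under $\mathsf M$ satisfies
$$\mathcal C\perp\mathcal S_{k-1}+\mathbb R\mathsf v_k,\qquad(\mathcal C,\mathsf M,\mathsf q)\cong\big(L^2(\rho_A),\ \text{multiplication by }x,\ 1\big).\tag{7}$$
In particular, the spanning vectors of $\mathcal S_k$ are independent. Taking $w=p$ gives $\langle u_k,p\rangle\to0$, because all earlier vectors are asymptotically orthogonal to $p$. This proves (H1) for $k+1$. Appending $v_k$ after $u_k$ and using Lemma 6(ii) gives the analogue of (7) for $\mathsf B$.

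By (7), $\mathsf M_k^\circ$ agrees with $\mathsf M$ on the invariant subspace $\mathcal C$. Every vector of $\mathcal S_k$ has a constant component in $\mathcal C$. For $\tilde{\mathsf v}_k$ this constant is nonzero, because $\eta_A>0$.

**The Next Eigenpair.** We have $\bar M_{k+1}=\bar M_k^\circ+\alpha_k\tilde v_k\tilde v_k^T+o(1)$, so interlacing gives $\limsup\lambda_2(\bar M_{k+1})\le e_A$. A finite-rank update does not change the limiting spectral distribution, so $\liminf\alpha_{k+1}\ge e_A$. For $z>e_A$,
$$\alpha_k\langle\tilde v_k,(z-\bar M_k^\circ)^{-1}\tilde v_k\rangle\to\Phi_k(z):=\hat\alpha_k\langle\tilde{\mathsf v}_k,(z-\mathsf M_k^\circ)^{-1}\tilde{\mathsf v}_k\rangle .$$
The function $\Phi_k$ decreases strictly to zero. Each rank-one update has an eigenvalue above $z$ exactly when its side of this display exceeds $1$.

If $\Phi_k(e_A+)\le1$, the edge case follows. Otherwise $\alpha_{k+1}$ tends to the root $\hat\alpha_{k+1}$ of $\Phi_k=1$. By (6) and the gap,
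$$v_{k+1}\rightsquigarrow\mathsf v_{k+1}\propto(\hat\alpha_{k+1}-\mathsf M_k^\circ)^{-1}\tilde{\mathsf v}_k .$$
The component of this vector in $\mathcal C$ is a nonzero multiple of $(\hat\alpha_{k+1}-x)^{-1}$. It is not constant, so $\mathsf v_{k+1}\notin\mathcal S_k$.

Finally, suppose $\mathsf M_{k+1}\mathsf x=e_A\mathsf x$. Then
$$(e_A-\mathsf M_k^\circ)\mathsf x=\hat\alpha_k\langle\tilde{\mathsf v}_k,\mathsf x\rangle\tilde{\mathsf v}_k .$$
Projecting onto $\mathcal C$ and using (F2) forces $\langle\tilde{\mathsf v}_k,\mathsf x\rangle=0$. Then $\mathsf x=0$, since $e_A$ is not an eigenvalue of $\mathsf M_k^\circ$.

The same argument applies to the features, which proves (H2) for $k+1$. Thus every subsequence has a further subsequence converging to a limiting run. Without ties, all runs give the same array. ∎

### A.4 Proof of Proposition 3

We treat the graph; the features are symmetric. Write $\mathsf u_0=b\mathsf y+\sqrt{1-b^2}\,\mathsf q$. Here $\mathsf q$ is either a planted root or a unit combination of non-root vertices of the root $X$-chain. In both cases it is a combination of bases of $A$-chains of law $\rho_A$. Hence $\langle\mathsf v_0,\mathsf u_0\rangle=ab$, there is no tie, and
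$$\tilde{\mathsf v}_0=\kappa\mathsf v_0+\eta b(\mathsf y-a\mathsf v_0)+\eta\sqrt{1-b^2}\,\mathsf q .$$
The vectors $\mathsf v_0$, $\mathsf y-a\mathsf v_0$ and $\mathsf q$ lie in mutually orthogonal invariant subspaces of $\mathsf M_0^\circ$. Their spectral measures have Stieltjes transforms $1/z$, $h$ and $g$. Thus $\Phi_0=\Phi$.

If $\Phi(e+)\le1$, then $\mathsf v_1$ is planted and is orthogonal to $\mathsf y$. Otherwise $\mathsf v_1$ is proportional to $(z-\mathsf M_0^\circ)^{-1}\tilde{\mathsf v}_0$. This vector has squared norm $\kappa^2/z^2-\eta^2H'(z)$, and its inner product with $\mathsf y$ is $\kappa a/z+\eta bh(z)$. Theorem 2 gives the claim. ∎

### A.5 Proof of Theorem 1

By Theorem 2, it suffices to work with limiting runs. Suppose $\hat\alpha_k>e_A$ and $s_k=1$. Let $R_k$ equal $(\hat\alpha_k-\mathsf M_k)^{-1}$ on $\mathsf v_k^\perp$ and zero on $\mathsf v_k$. The graph update is
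$$\eta_A\hat\alpha_k(\mathsf u_k\mathsf v_k^T+\mathsf v_k\mathsf u_k^T-2\mathsf v_k\mathsf v_k^T)+O(\eta_A^2).$$
Perturbation theory for a simple isolated eigenvalue gives
$$\langle\mathsf v_{k+1},\mathsf y\rangle=\langle\mathsf v_k,\mathsf y\rangle+\eta_AD_k+O(\eta_A^2),\qquad D_k=\hat\alpha_k\langle R_k\mathsf y,\mathsf u_k\rangle .\tag{8}$$
The error is uniform while $\|\mathsf M_k\|$ is bounded above and the gap is bounded below. The vector $R_0\mathsf y$ lies in the root $A$-chain and is orthogonal to $\mathsf v_0$, and $\langle R_0\mathsf y,\mathsf y\rangle=h_A(\theta_A)>0$.

**Part (a).** Orient the eigenvectors toward $\mathsf y$. Then $D_0=\theta_Aa_Xh_A(\theta_A)>0$, and its analogue for the features is also positive. By continuity, there is an operator-norm neighborhood of $(\mathsf M,\mathsf B)$ in which both coefficients, both gaps and $\langle\mathsf v_k,\mathsf u_k\rangle$ are bounded below by positive constants.

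We have $\|\mathsf M_{k+1}-\mathsf M_k\|\le4\eta_A\|\mathsf M_k\|$. Hence $\|\mathsf M_k-\mathsf M\|\le(\exp(4T)-1)\|\mathsf M\|$ for $k\le K$, and likewise for $\mathsf B_k$. For small $T$, the run stays in the neighborhood and the linear term in (8) dominates at every iteration, for both views.

**Part (b).** We take $\ell_A>1\ge\ell_X>0$. The argument uses only (2) and (F1)–(F3), so it also applies with the views exchanged. For $K=1$, Proposition 3 with $b=0$ shows that the graph overlap strictly decreases.

Now let $\eta_X=1$ and let $\eta_A=\eta$ be small. The vector $\mathsf u_0$ is a planted root, and
$$\mathsf B_1=\mathsf B-e_X\mathsf u_0\mathsf u_0^T+e_X\mathsf v_0\mathsf v_0^T .$$
For the features, $\Phi(e_X+)\ge e_Xg_X(e_X)>1$ by (F1). So $z_1:=\hat\beta_1>e_X$, and $\mathsf u_1=c(z_1-\mathsf B)^{-1}\mathsf v_0$ with $c>0$. Neither depends on $\eta$. Since $\langle\mathsf u_1,\mathsf v_0\rangle>0$, there is no tie at $k=1$ for small $\eta$.

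*The graph improves.* Distinct vertices of the root $A$-chain are bases of distinct $X$-chains. The law is $\nu_X$ at $\mathsf y$ and $\rho_X$ elsewhere. The projection of $\mathsf u_1$ onto the root $A$-chain is therefore
$$c\big[g_X(z_1)\mathsf v_0+a_A\big(G_X(z_1)-g_X(z_1)\big)\mathsf y\big].$$
Apply (8) twice. We have $D_0=0$, because $\mathsf u_0$ lies outside the main tree. Also $\hat\alpha_1R_1=\theta_AR_0+O(\eta)$. Thus
$$\langle\mathsf v_2,\mathsf y\rangle=a_A+\eta\,c\,a_A\theta_Ah_A(\theta_A)\big(G_X(z_1)-g_X(z_1)\big)+O(\eta^2).$$
By (2), $G_X>g_X$ because $\ell_X>0$. The graph overlap therefore increases for small $\eta>0$.

*The features keep an outlier.* We have $\mathsf B_2=\mathsf B_1^\circ+z_1\mathsf v_1\mathsf v_1^T$. At $\eta=0$,
$$\langle\mathsf v_0,\mathsf B_2\mathsf v_0\rangle=\langle\mathsf v_0,\mathsf B\mathsf v_0\rangle+e_X+z_1\big(1-\langle\mathsf v_0,\mathsf u_1\rangle^2\big)>e_X .$$
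Here the first term is nonnegative by (F3), and $\mathsf u_1\neq\pm\mathsf v_0$ because $\mathsf v_0$ is not an eigenvector of $\mathsf B$. So $z_2(\eta):=\hat\beta_2$ is a simple isolated eigenvalue, analytic in $\eta$ near $0$.

*Their overlap is positive.* For small $\eta>0$, the resolvent formula gives $\mathsf v_1=\cos\varphi\,\mathsf v_0+\sin\varphi\,\mathsf r$ with both coefficients nonzero. Here $\mathsf r$ is the normalization of $(\hat\alpha_1-\mathsf M)^{-1}\mathsf u_0$, which lies in the planted tree. The operator $\mathsf B_1^\circ$ preserves each tree. Hence $\langle\mathsf u_2,\mathsf y\rangle$ is a nonzero multiple of $\Psi(z_2(\eta))$, where
$$\Psi(z)=\langle\mathsf y,(z-\mathsf B_1^\circ)^{-1}\mathsf v_0\rangle .$$
This function does not depend on $\eta$ and is analytic on $(e_X,\infty)$. Since $z\Psi(z)\to a_A\ne0$ at infinity, its zeros are isolated. If $z_2(\eta)$ is not constant, analyticity gives $\Psi(z_2(\eta))\ne0$ for all small $\eta>0$.

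To see that it is not constant, put
$$m(\eta)=\langle\mathsf r,\mathsf u_0\rangle^2=-g_A(\hat\alpha_1)^2/g_A'(\hat\alpha_1).$$
The vector $\mathsf r$ is supported on $\mathsf u_0$, which $\mathsf B_1^\circ$ annihilates, and on bases of $X$-chains of law $\rho_X$. The equation for $z_2$ is therefore
$$\cos^2\!\varphi\,\langle\mathsf v_0,(z_2-\mathsf B_1^\circ)^{-1}\mathsf v_0\rangle+\sin^2\!\varphi\Big[\frac{m}{z_2}+(1-m)g_X(z_2)\Big]=\frac1{z_1}.$$
Suppose $z_2$ were constant. The first inner product would equal $1/z_1$, its value at $\eta=0$. The bracket would then equal $1/z_1$ for all small $\eta>0$, and (F1) would make $m$ constant.

This is impossible. Indeed, $\hat\alpha_1=\theta_A-2\theta_A\eta+O(\eta^2)$ varies with $\eta$. The analytic function $-g_A^2/g_A'$ is not constant, since it tends to $0$ at the edge by (F2) and to $1$ at infinity.

Both views therefore improve. The eigenvalues at iterations 1 and 2 are simple and isolated, and $\langle\mathsf v_1,\mathsf u_1\rangle>0$. So the strict inequalities persist under small changes of both rates.

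**Part (c).** Suppose a closed subspace $\mathcal N$ of the main tree is invariant under $\mathsf M$ and $\mathsf B$, and neither has spectrum above its edge on $\mathcal N$. Then all iterates are orthogonal to $\mathcal N$, whatever the signs. Indeed, if this holds before iteration $k$, then $\mathsf M_k=\mathsf M$ and $\mathsf B_k=\mathsf B$ on $\mathcal N$. An outlier eigenvector then has no component in $\mathcal N$, and neither does a planted root.

If $\ell_A,\ell_X\le1$, take $\mathcal N$ to be the whole main tree. All overlaps vanish.

If $\ell_A>1$ and $\ell_X=0$, then $\nu_X=\rho_X$. Identical branches thus hang from all vertices of the root $A$-chain. The space of the main tree factors as $\mathcal H_{\rm branch}\otimes\mathcal H_{\rm chain}$, with
$$\mathsf B=\mathsf B'\otimes I,\qquad\mathsf M=\mathsf M'\otimes I+oo^T\otimes J .$$
Here $o$ is the base of the branch, $\mathsf M'o=0$, and $J$ is the Jacobi matrix of $\nu_A$. We have $\mathsf v_0=o\otimes j$, where $j$ is the top eigenvector of $J$.

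Take $\mathcal N=\mathcal H_{\rm branch}\otimes j^\perp$. It is invariant and orthogonal to the only outlier eigenvector $\mathsf v_0$. The projection of $\mathsf y$ onto $\mathcal N^\perp$ has norm $a_A$, so all overlaps are at most $a_A^2$. The case $\ell_A=0$, $\ell_X>1$ is symmetric. ∎

### A.6 Proof of Proposition 4

The argument is deterministic and holds in any real Hilbert space. Put $\omega_k=\|u_k-v_k\|$, and assume
$$\|M_0^\circ\|\le\delta\alpha_0,\qquad\|B_0^\circ\|\le\delta\beta_0,\qquad\omega_0\le\delta\le1/14 .$$
These bounds hold for the limiting run. By Lemma 5 and Theorem 2, they hold in the Gaussian model with $\delta+o(1)$ in place of $\delta$.

We prove by induction that $\omega_k\le(1-\bar\eta/2)^k\omega_0$, $\alpha_k\ge\alpha_0/2$ and $\|M_k^\circ\|\le\delta\alpha_0$, together with the analogous bounds for the features. The first bound ensures $s_k=1$.

**The Gap Persists.** Testing $M_{k+1}$ on $v_k$ gives
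$$\alpha_{k+1}\ge\alpha_k(1-\eta_A\omega_k^2/2)^2\ge\alpha_k(1-\eta_A\omega_k^2).$$
Since $\sum_{j\le k}\eta_A\omega_j^2\le2\delta^2$, we get $\alpha_{k+1}\ge(1-2\delta^2)\alpha_0\ge\alpha_0/2$. The operator $M_{k+1}$ is a positive rank-one perturbation of $M_k^\circ$. Its remaining spectrum therefore stays in $[-\delta\alpha_0,\delta\alpha_0]$.

**The Views Contract.** The vector $v_{k+1}$ is the normalization of $x=(I-M_k^\circ/\alpha_{k+1})^{-1}\tilde v_k$. Since $M_k^\circ\tilde v_k=\eta_AM_k^\circ(u_k-v_k)$,
$$\|x-\tilde v_k\|\le\frac{2\delta}{1-2\delta}\,\eta_A\omega_k\le3\delta\eta_A\omega_k .$$
Also $0\le1-\|\tilde v_k\|\le\eta_A(1-\eta_A)\omega_k^2\le\delta\eta_A\omega_k$. Normalizing $x$ therefore moves it by at most $4\delta\eta_A\omega_k$. Arguing in the same way for the features, we obtain
$$\|v_{k+1}-\tilde v_k\|\le7\delta\eta_A\omega_k,\qquad\|u_{k+1}-\tilde u_k\|\le7\delta\eta_X\omega_k .\tag{9}$$
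Because $\tilde u_k-\tilde v_k=(1-\bar\eta)(u_k-v_k)$,
$$\omega_{k+1}\le(1-\bar\eta+7\delta\bar\eta)\,\omega_k\le(1-\bar\eta/2)\,\omega_k .$$
This closes the induction.

**The Limit.** Interpolation preserves $w_k=(1-\tau)v_k+\tau u_k$, in the sense that $(1-\tau)\tilde v_k+\tau\tilde u_k=w_k$. By (9),
$$\|w_{k+1}-w_k\|\le14\delta\tau(1-\tau)\bar\eta\,\omega_k .$$
So $w_k$, $v_k$ and $u_k$ converge to a common unit vector $w$, with $\|w-w_0\|\le28\delta\tau(1-\tau)\omega_0$.

By Appendix A.4, $\langle v_0,u_0\rangle\to a_Aa_X$. The components of $v_0$ and $u_0$ orthogonal to $\tilde y$ are therefore asymptotically orthogonal, and the corresponding component of $w_0$ has norm $\sqrt{\varepsilon_\tau}+o(1)$. Finally,
$$\omega_0^2\to2(1-a_Aa_X)\le2(\varepsilon_A+\varepsilon_X),\qquad\tau^2(1-\tau)^2(\varepsilon_A+\varepsilon_X)\le\varepsilon_\tau .$$
Hence $\|w-w_0\|\le28\sqrt2\,\delta\sqrt{\varepsilon_\tau}+o(1)$. Since $28\sqrt2<40$, the triangle inequality gives the claim. ∎
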